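# The Risk Level Is Almost Free: CVaR-Constrained Reinforcement Learning Reduces to One Unconstrained Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe reinforcement learning (RL) methods with conditional value at risk (CVaR) constraints often model the cost return as Gaussian, estimate its risk from data, and tune the risk level $\alpha$ to trade reward for safety. We prove that, in mixing environments with a long horizon $H=1/(1-\gamma)$, this trade-off disappears at the optimum. For all but countably many active cost limits, tightening the risk level from any fixed $\alpha<1$ to $e^{-\kappa H}$ lowers the optimal return by at most $e^{-\kappa\sqrt H}$, for some $\kappa>0$. All these problems are solved at once by an unconstrained, risk-neutral problem in which a fallback policy takes over when the remaining budget runs low. Every policy of that problem is feasible, so off-policy estimation errors cannot cause a constraint violation. We also show that a near-optimal cost return is nearly deterministic, so Gaussian fluctuations lose reward of the order of their standard deviation. The results hold on general state spaces, with no smoothness or gap condition. Examples show that the exponent $\sqrt H$ and the range of risk levels are sharp.

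## I. INTRODUCTION

A CVaR constraint bounds the mean cost over the worst $\alpha$-fraction of trajectories, and so addresses failures that an expectation constraint ignores. Kim and Oh [1] proposed off-policy TRC to enforce such a constraint using a replay buffer. Like its predecessors [2], [3], the method treats the cost return as Gaussian and limits its mean plus a multiple of its standard deviation. Its goal is to keep improving the return while every iterate stays feasible.

This approach leaves three questions open. The experiments in [1] show that a stricter risk level lowers the return, but not how much of that loss is unavoidable. The Gaussian model need not describe an optimal policy. Finally, feasibility depends on off-policy estimates of the risk, which distributional shift can corrupt.

In this paper, we answer these questions for mixing environments with long horizons. We append the remaining cost budget to the state and hand control to a fallback policy when the budget falls below a fixed floor. It is easy to see that this *budget shield* is safe. Our main theorem is that it is also almost lossless, even against history-dependent policies that only have to meet a mild CVaR constraint.

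The theorem cannot be obtained by comparison with the expectation-constrained optimum, because the gap to that optimum need not vanish. Risk aversion has a price, but the price is the same at every risk level up to an error $e^{-\kappa\sqrt H}$.

The paper makes three contributions. First, we reduce CVaR-constrained RL, simultaneously over an exponentially wide range of risk levels, to one unconstrained problem in which every policy is feasible. Second, we prove that any feasible policy loses reward at least in proportion to the dispersion of its cost return, also under the Gaussian formula of [1]. Third, we show by examples that the error rate and the range of risk levels cannot be improved.

## II. RELATED WORK

### A. Risk Measure-Constrained RL

The methods in [1]–[3] use the Gaussian model. Chow *et al.* [4] constrain the true CVaR by updating a policy, a quantile, and a Lagrange multiplier. Later work covers spectral risks with convergence guarantees [5], other risk constraints [6], and utility constraints [7]. These methods track the accumulated cost, as Bäuerle and Ott [8] did for CVaR objectives. They solve the problem for a prescribed risk measure, whereas we determine how the optimum depends on that measure. Moghimi and Ávila Pires [7] observed empirically that removing most of the cost tail loses little reward.

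### B. Off-Policy Safe RL and Shielding

Off-policy TRC builds on the off-policy trust region method of Meng *et al.* [9]. An alternative is to build safety into the environment and run an unconstrained learner. Our shield combines three known devices of this kind: the budget state of Sauté RL [10], early termination [11], and a fallback policy whose intervention ends the learner's episode [12].

The guarantee in [10] concerns almost-sure constraints, which can be infeasible when CVaR constraints are feasible. The shields in [13], [14] preserve optimality for reachability and expected-cost constraints, using known safety dynamics or a cost critic. To our knowledge, no earlier result shows that one shield is nearly optimal across CVaR constraints.

### C. Other Related Work

Steering the realized cost toward a target is classical for average-cost problems [15]. In online allocation, budget feedback gives bounded loss against fluid or hindsight benchmarks under structural conditions [16], [17]. We instead compare two online optima, to exponential accuracy.

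Our proof uses an expectile relaxation [18] and dynamic programming for positively homogeneous utilities [19]. Its decay argument is in the spirit of Saint-Venant's principle [20], and it borrows the device of a slowly varying envelope from harmonic analysis [21].

## III. BACKGROUND

### A. Safe Reinforcement Learning

We consider a Markov decision process (MDP) with a standard Borel state space $\mathcal S$, a compact metric action space $\mathcal A$, an initial distribution $\rho$, and a discount factor $\gamma\in[1/2,1)$. Given $(s,a)$, a Borel kernel $\mathcal P$ draws a reward $r\in[0,1]$, a cost $c\in[0,1]$, and a next state $s'$.

We assume that $\mathbb E[u(r,c,s')\mid s,a]$ is continuous in $a$ whenever $u$ is bounded, Borel, and continuous in $(r,c)$. This is automatic for finite $\mathcal A$. Standard facts on discounted dynamic programming are taken from [22].

Policies may randomize and use the whole history. A policy is *stationary* if it uses only the current state. We write

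$$H=\frac1{1-\gamma},\qquad R_\pi=\sum_{t\ge0}\gamma^tr_t,\qquad C_\pi=\sum_{t\ge0}\gamma^tc_t,$$

and set $J(\pi)=\mathbb E R_\pi$, $J_C(\pi)=\mathbb E C_\pi$, and $V_C^\pi(s)=\mathbb E[C_\pi\mid s_0=s]$. For $\lambda\in\mathbb R$, let $L(s,\lambda)$ be the optimal value for the reward $r-\lambda c$. Fix a stationary policy $\pi_\lambda$ that attains it at every state.

### B. Conditional Value at Risk

For a tail mass $\alpha\in(0,1]$, CVaR has the variational form of [23] and a standard dual form:

$$\mathrm{CVaR}_\alpha(X)=\inf_\nu\Big\{\nu+\frac{\mathbb E(X-\nu)_+}{\alpha}\Big\}=\max_{0\le\xi\le1/\alpha,\ \mathbb E\xi=1}\mathbb E[\xi X].\tag{1}$$

Given a limit value $d$, put $b=Hd$. The problem posed in [1] is

$$J^*_\alpha=\sup\{J(\pi):\mathrm{CVaR}_\alpha(C_\pi)\le b\}.\tag{2}$$

The case $\alpha=1$ is the expectation constraint. With $\phi$ and $\Phi$ the standard normal density and distribution function, the methods in [1]–[3] replace CVaR by

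$$\mathbb E C_\pi+\frac{\phi(\Phi^{-1}(\alpha))}{\alpha}\sqrt{\operatorname{Var}C_\pi}.\tag{3}$$

We use neither the Gaussian assumption nor the surrogate bounds of [1].

### C. Mixing and Lagrange Multipliers

**Assumption 1.** There is $B\ge1$ such that $|V_C^\pi(s)-V_C^\pi(s')|\le B$ for all stationary $\pi$ and all $s,s'$.

**Assumption 2.** There are $0<k<K$ and $\Delta>0$ such that

$$J_C(\pi_k)\ge H(d+\Delta),\qquad J_C(\pi_K)\le H(d-\Delta).$$

Thus the penalty weight $k$ leads to overspending, and the weight $K$ leads to underspending.

We call the MDP *uniformly mixing* if there is $t_{\rm mix}$ such that, under every stationary policy, the laws of $s_{t_{\rm mix}}$ from any two initial states are within total variation distance $1/2$. Their distance at time $t$ is then at most $2^{-\lfloor t/t_{\rm mix}\rfloor}$. Hence Assumption 1 holds with $B=2t_{\rm mix}$ for every $\gamma$.

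For such an MDP, let $g(\lambda)$ be the supremum, over stationary policies, of the long-run average of $r-\lambda c$. The *multipliers* of $d$ are the minimizers of $g(\lambda)+\lambda d$ over $\lambda\ge0$. We call $d$ *active* if they form an interval $[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$. Informally, the constraint is strictly feasible and binding.

Since $g$ has slope $-d$ on this interval, the intervals of distinct limits have disjoint interiors. The multiplier is therefore unique for all but countably many active limits.

## IV. PROPOSED METHOD

We first define the unconstrained problem. We then show that its value bounds (2) from both sides, and finally describe how to learn it from off-policy data.

### A. Budget Shield

Let $\pi_{\rm f}$ be any stationary fallback policy with $J_C(\pi_{\rm f})\le H(d-\Delta)$. Its reward is irrelevant, and $\pi_K$ is one possible choice. For a margin $\eta\in[0,\Delta H/8]$, define the remaining budget by

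$$z_0=\bar z:=b-\eta,\qquad z_{t+1}=(z_t-c_t)/\gamma.\tag{4}$$

Let $\tau_{\rm f}$ be the first time that $z_t<H(d-\Delta/2)$. The *shielded policy* $\hat\pi$ follows $\pi$ before $\tau_{\rm f}$ and follows $\pi_{\rm f}$ from then on.

The *budget MDP* has state $(s_t,z_t)$, pays the original rewards, and terminates at $\tau_{\rm f}$:

$$U(\pi)=\mathbb E\sum_{t<\tau_{\rm f}}\gamma^tr_t,\qquad U^*=\sup_\pi U(\pi).\tag{5}$$

This problem has no constraint, multiplier, or risk level. Since rewards are nonnegative, $J(\hat\pi)\ge U(\pi)$.

### B. Upper Bound

For brevity, define

$$n=\Big\lfloor\frac{\Delta\sqrt H}{4000B}\Big\rfloor,\qquad \alpha_0=\exp\Big(-\frac{\Delta^2H}{64B^2}\Big),\qquad \varepsilon=3(1+K)H\,2^{-n}.$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, suppose that $n\ge1$, and set $\eta=\Delta H\alpha_0$.*

*(a) For every policy $\pi$, the shielded policy satisfies $\mathbb P(C_{\hat\pi}>b)\le\alpha_0^2$, and $\mathrm{CVaR}_\alpha(C_{\hat\pi})\le b$ for all $\alpha\ge\alpha_0$.*

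*(b) If $\alpha\le k/K$, then every policy $\pi$ with $\mathrm{CVaR}_\alpha(C_\pi)\le b$ satisfies*

$$J(\pi)+\frac{k-\alpha K}{2}\,\mathbb E|C_\pi-b|\le U^*+\varepsilon.\tag{6}$$

*Consequently,*

$$U^*\le J^*_\alpha\le U^*+\varepsilon\qquad\text{for all }\alpha\in[\alpha_0,k/K].$$

The proof is in Appendices A and B. No constant depends on the size of the state or action space.

The idea is to compare two value functions of $(s,z)$. One bounds the return of every feasible policy, and the other is the value of the budget MDP. They satisfy the same Bellman equation near $z=b$, so we must show that distant budgets have little influence.

To do so, we cut the budget axis into cells of width of order $B\sqrt H$. Where the reward–cost frontier is nearly flat, the budget can be held in place at little loss. Where it is curved, an optimal policy cannot afford to cross quickly, and discounting weakens whatever lies beyond. Together, these two effects give a factor $1/2$ per cell, however irregular the frontier is.

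For a fixed environment, the theorem takes the following form.

**Corollary 1.** *Fix a uniformly mixing MDP, an active limit $d$, and $0<\alpha<\lambda_{\min}/\lambda_{\max}$. There is $\kappa>0$ such that, for all large $H$,*

$$0\le J^*_\alpha-J^*_{\alpha'}\le e^{-\kappa\sqrt H}\qquad\text{for all }\alpha'\in[e^{-\kappa H},\alpha].\tag{7}$$

*Moreover, every policy that is feasible at level $\alpha$ satisfies*

$$J^*_\alpha-J(\pi)\ge\kappa\,\mathbb E|C_\pi-b|-e^{-\kappa\sqrt H}.\tag{8}$$

*For all but countably many active limits, this covers every $\alpha<1$.*

By (8), a near-optimal cost return is close to the constant $b$. In particular, suppose that a family of feasible policies has $(C_\pi-\mathbb EC_\pi)/\sqrt H$ converging to a nondegenerate normal law. Then these policies lose $\Omega(\sqrt H)$ in return.

The choice of risk measure matters as little as the choice of level.

**Corollary 2.** *Fix a uniformly mixing MDP and an active limit with a unique multiplier. Let $\mathbf S$ be a safety measure such that, for some $\theta_1,\theta_2>0$, some $p\in[1,\infty)$, and all bounded $X$,*

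$$\theta_1\mathbb E|X-\mathbb EX|\le\mathbf S(X)-\mathbb EX\le\theta_2\|X-\mathbb EX\|_p.$$

*Let $J^*_{\mathbf S}=\sup\{J(\pi):\mathbf S(C_\pi)\le b\}$. There is $\kappa>0$ such that, for all large $H$,*

$$|J^*_{\mathbf S}-J^*_{1/2}|\le e^{-\kappa\sqrt H},$$

*and (8) holds, with $J^*_{\mathbf S}$ in place of $J^*_\alpha$, whenever $\mathbf S(C_\pi)\le b$.*

This includes the Gaussian formula (3) for every $\alpha<1$. Both corollaries are proved in Appendix C.

### C. Off-Policy Learning

The update (4) is known, so a stored transition is a valid sample of the budget MDP at every budget value. Algorithm 1 uses this fact. It needs no cost critic and does not need $k$ or $K$.

> **Algorithm 1: Off-Policy RL with a Budget Shield**
>
> **Data:** limit $d$, margins $\Delta$ and $\eta$, fallback $\pi_{\rm f}$, replay buffer $\mathcal D$, and a risk-neutral off-policy learner.
>
> For each epoch:
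> 1. Run an episode of the current shielded policy $\hat\pi$ and store its transitions $(s,a,r,c,s')$ in $\mathcal D$.
> 2. Sample transitions from $\mathcal D$ and attach budgets $z\ge H(d-\Delta/2)$.
> 3. Set $z'=(z-c)/\gamma$ and mark the transition as terminal if $z'<H(d-\Delta/2)$.
> 4. Update $\pi(\cdot\mid s,z)$ with the learner.

By Theorem 1, every iterate is feasible, whatever the data and the approximation errors. A policy that is $\zeta$-optimal for (5) becomes, after shielding, $(\zeta+\varepsilon)$-optimal for (2) at all levels in $[\alpha_0,k/K]$. Risk-neutral guarantees for (5) therefore transfer with no dependence on $\alpha$. Here is a simple instance, also proved in Appendix C.

**Corollary 3.** *In the setting of Theorem 1, let $\mathcal S$ and $\mathcal A$ be finite, and let $r$ and $c$ be known functions of $(s,a,s')$. Suppose that $\mathcal D$ holds $N$ independent next states for each $(s,a)$, and let $\pi$ be optimal in the empirical budget MDP. Then $\hat\pi$ is always feasible for $\alpha\ge\alpha_0$. With probability at least $1-\delta$, for all $\alpha\in[\alpha_0,k/K]$,*

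$$J(\hat\pi)\ge J^*_\alpha-\varepsilon-H^2\sqrt{\frac{2\ln\big(2^{|\mathcal S|}|\mathcal S||\mathcal A|/\delta\big)}{N}}.$$

## V. EXAMPLES

We use examples to settle three questions. **1)** Can the error decay faster, or is the common value just $J_1^*$? **2)** Can the range of risk levels be enlarged? **3)** Can mixing be dropped? Each answer is negative.

**Theorem 2.**

*(a) There are a one-state MDP and an active limit with a unique multiplier such that $J^*_1-J^*_\alpha\to1/32$ for every $\alpha<1$. For some fixed $\alpha<1$, also $J^*_\alpha-J^*_{1/2}\ge e^{-\sqrt H}$ for all large $H$.*

*(b) In the same MDP, at another active limit, no policy is feasible for $\alpha\le2^{-\lceil H\rceil}$.*

*(c) Let $0<k<K\le1$ and $k/K<\alpha<1$. There are a uniformly mixing two-state MDP and a limit with multiplier interval $[k,K]$ such that $J^*_\alpha-J^*_{k/K}$ is bounded below by a positive constant for all $H\ge2$.*

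*(d) There are a non-mixing three-state MDP and a limit such that $J^*_\alpha=\alpha H/4$ for all $\alpha\in[1/2,1]$.*

The constructions and proofs are in Appendix D. Parts (a) and (b) show that the orders $\sqrt H$ and $H$ in the two exponents of (7) are optimal. Part (c) shows that the threshold $\lambda_{\min}/\lambda_{\max}$ cannot be raised. Part (d) shows that the risk level can matter greatly when a random event has a lasting effect.

## VI. CONCLUSIONS

In mixing environments with long horizons, CVaR constraints at widely different levels are essentially one problem. That problem is solved by unconstrained RL behind a budget shield, where feasibility does not depend on off-policy estimates. Its near-optimal cost returns are nearly constant.

The method requires a fallback policy and observed costs. The constants are conservative, so the bounds describe the long-horizon regime and give no numerical guarantee at $\gamma=0.99$. The proof also uses a single cost, discounted at the same rate as the reward. Several constraints and undiscounted episodes remain open.

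## APPENDIX

In Appendices A and B, Assumptions 1 and 2 hold and $n\ge1$. The margin $\eta\in[0,\Delta H/8]$ is arbitrary unless stated otherwise. Terms multiplied by $\gamma^\tau$ are zero when $\tau=\infty$.

### A. Preliminary

**Budget dynamics.** From (4),

$$\gamma^tz_t=z_0-\sum_{u<t}\gamma^uc_u,\qquad z_{t+1}-z_t=\frac{z_t/H-c_t}{\gamma}.\tag{9}$$

The budget thus rises by at most $2$ when $z_t\le H$, and falls by at most $2$ when $z_t\ge0$.

Under a stationary policy $\pi$, the process

$$N_t=\gamma^t\big(z_t-V_C^\pi(s_t)\big)\tag{10}$$

is a martingale with increments $\gamma^t(V_C^\pi(s_t)-c_t-\gamma V_C^\pi(s_{t+1}))$. Given the past, each increment lies in an interval of length $2B\gamma^t$. Its conditional variance is therefore at most $B^2\gamma^{2t}$.

**Lemma 1.** *Every shielded policy satisfies $\mathbb P(C_{\hat\pi}>\bar z)\le\alpha_0^2$ and $\mathbb E(C_{\hat\pi}-\bar z)_+\le\Delta H\alpha_0^2$.*

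*Proof.* Write $\tau=\tau_{\rm f}$. If $\tau=\infty$, then (9) gives $C_{\hat\pi}\le\bar z$. Otherwise $C_{\hat\pi}-\bar z=\gamma^\tau(C'-z_\tau)$, where $C'$ is the cost return of $\pi_{\rm f}$ from $s_\tau$. Since $n\ge1$,

$$z_\tau-V_C^{\pi_{\rm f}}(s_\tau)\ge\Delta H/2-2-B\ge\Delta H/4.$$

Conditionally on the history up to $\tau$, the Azuma–Hoeffding inequality for (10) gives

$$\mathbb P\big(C'-V_C^{\pi_{\rm f}}(s_\tau)>x\big)\le e^{-x^2/(2B^2H)}.$$

At $x=\Delta H/4$, this bound equals $\alpha_0^2$. Its integral over $x\ge\Delta H/4$ is at most $4B^2\alpha_0^2/\Delta\le\Delta H\alpha_0^2$. ∎

**Two value functions.** Let $\psi(x)=\min(kx,Kx)$, and define

$$W(s,z)=\sup_\pi\mathbb E\big[R_\pi+\psi(z-C_\pi)\mid s_0=s\big],$$

$$F(s,z)=\min_{\lambda\in[k,K]}\{L(s,\lambda)+\lambda z\}.$$

Since $\psi(x)\le\lambda x$ for $\lambda\in[k,K]$, we have $W\le F$. Define also

$$(\mathcal TV)(s,z)=\sup_a\mathbb E\big[r+\gamma V\big(s',(z-c)/\gamma\big)\mid s,a\big].$$

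The operator $\mathcal T$ is a contraction on the Borel functions $V$ that are $K$-Lipschitz in $z$ and have $V(s,z)-\psi(z)$ bounded. Its fixed point has a measurable maximizer by our continuity assumption. For any such $V$, positive homogeneity of $\psi$ and (9) give $\gamma^tV(s_t,z_t)\to\psi(z_0-C_\pi)$ boundedly. Iterating the fixed-point equation therefore identifies the fixed point with $W$. We write $\pi^W$ for a policy that is greedy for $W$.

Put $\Lambda=(1+K)H$. For $z\in[0,H]$, using $\lambda=k$ and the policy $\pi_k$ gives

$$F(s,z)\le\Lambda,\qquad F(s,z)-W(s,z)\le\Lambda.\tag{11}$$

**Gates.** Set $\ell=1000B\sqrt H$, so that $n\ell\le\Delta H/4$. For $|i|\le n$, define

$$G_i=[\bar z+i\ell-1,\ \bar z+i\ell+1],\qquad Z=[\bar z-n\ell-1,\ \bar z+n\ell+1].$$

The interval $Z$ lies within $[b-\Delta H/2,\,b+\Delta H/2]\subset[0,H]$. By the step bounds, the budget cannot pass a gate $G_i$ without entering it.

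A *supersolution* is a bounded, universally measurable function $V$ on $\mathcal S\times Z$ such that

- $F-V\le\Lambda$ on $\mathcal S\times Z$, and
- $V(s,z)\ge(\mathcal TV)(s,z)$ whenever $|z-\bar z|<n\ell-1$.

By (11), $W$ is a supersolution. The first condition also holds for every $V\ge0$.

**Curvature.** Let $y_s(u)=V_C^{\pi_u}(s)$ and $y(u)=J_C(\pi_u)$. The function $L(s,\cdot)$ is convex, with subgradient $-y_s(u)$ at $u$. Hence $y_s$ and $y$ are nonincreasing, and

$$[L(s,\lambda)+\lambda z]-[L(s,\lambda')+\lambda'z]=\int_{\lambda'}^{\lambda}\big(z-y_s(u)\big)\,du.\tag{12}$$

Assumption 1 gives $|y_s-y|\le B$. For $-n-1\le i\le n$, put

$$w_i=\bar z+(i+\tfrac12)\ell,\qquad\lambda_i=\inf\{u:y(u)\le w_i\}.$$

The $\lambda_i$ are nonincreasing in $i$ and lie in $[k,K]$ by Assumption 2. For every $s$,

$$y_s(u)\ge w_i-B\ \text{ if }u<\lambda_i,\qquad y_s(u)\le w_i+B\ \text{ if }u>\lambda_i.\tag{13}$$

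Define the curvature at each gate, and its envelope, by

$$m_i=\ell(\lambda_{i-1}-\lambda_i)\ \ (|i|<n),\qquad m_{\pm n}=\Lambda,\qquad M_i=\max_{|j|\le n}4^{-|i-j|}m_j.$$

Then $m_i\le M_i\le\Lambda$, $M_i>0$, and $M_{i\pm1}\le4M_i$. Also $\ell(\lambda_{i-1}-\lambda_i)\le m_i$ for all $|i|\le n$. Finally, for $\lambda\in[k,K]$, let

$$D_\lambda(s,z)=L(s,\lambda)+\lambda z-F(s,z)\ge0.$$

**Lemma 2.** *For $z\in G_i$, the function $u\mapsto L(s,u)+uz$ has a minimizer over $\mathbb R$ that lies in $[\lambda_i,\lambda_{i-1}]$. Moreover, for $|i|<n$, $\lambda\in[\lambda_i,\lambda_{i-1}]$, and any state $s'$:*

*(a) $D_\lambda(s',z')\le2(m_i+m_j)$ if $j=i\pm1$ and $z'\in G_j$.*

*(b) $D_\lambda(s',z')\ge m_j/4$ if $i<j<n$ and $z'\in G_{j+1}$, or if $-n<j<i$ and $z'\in G_{j-1}$.*

*Proof.* By (13), the subgradient $z-y_s(u)$ is negative for $u<\lambda_i$ and positive for $u>\lambda_{i-1}$. This locates the minimizer.

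For (a), apply (12) with the minimizer $\lambda'$ for $(s',z')$. The integration interval has length at most $(m_i+m_j)/\ell$. In its interior, (13) gives $|z'-y_{s'}(u)|\le3\ell/2+B+1\le2\ell$.

For the first case of (b), note that $\lambda\ge\lambda_{j-1}$. Then (12) and (13) give

$$D_\lambda(s',z')\ge\int_{\lambda_j}^{\lambda}\big(z'-y_{s'}(u)\big)\,du\ge(\lambda_{j-1}-\lambda_j)\Big(\frac\ell2-B-1\Big)\ge\frac{m_j}4.$$

In the second case $\lambda\le\lambda_j$, and we integrate $y_{s'}(u)-z'$ from $\lambda$ to $\lambda_{j-1}$ in the same way. ∎

The next lemma bounds the loss at a gate by a small fraction of the nearby curvature.

**Lemma 3.** *For a supersolution $V$, let $\Gamma_i=\sup_{\mathcal S\times G_i}(F-V)_+$. Then $\Gamma_i\le M_i/64$ for $|i|<n$.*

*Proof.* Fix $s$ and $z\in G_i$. Let $\lambda$ be the minimizer from Lemma 2, and let $\zeta>0$. Minimality over $\mathbb R$ gives

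$$y_s(\lambda-\zeta)\ge z\ge y_s(\lambda+\zeta).$$

Consider the stationary policy that chooses between $\pi_{\lambda-\zeta}$ and $\pi_{\lambda+\zeta}$ by an independent coin flip at each step. Its cost value at $s$ is continuous in the bias of the coin. Some bias therefore gives a policy $\pi$ with $V_C^\pi(s)=z$.

Since $L$ is $H$-Lipschitz in $\lambda$, every action of $\pi$ is within $2H\zeta$ of being greedy in the Bellman equation for $L(\cdot,\lambda)$. Run $\pi$ from $(s,z)$ until the time $\tau$ at which the budget enters $G_{i-1}\cup G_{i+1}$. The budget is bounded before $\tau$, so optional stopping and (9) give

$$F(s,z)\le\mathbb E\Big[\sum_{t<\tau}\gamma^tr_t+\gamma^\tau\big(L(s_\tau,\lambda)+\lambda z_\tau\big)\Big]+2H^2\zeta,$$

$$V(s,z)\ge\mathbb E\Big[\sum_{t<\tau}\gamma^tr_t+\gamma^\tau V(s_\tau,z_\tau)\Big].$$

Subtracting and applying Lemma 2(a), we obtain

$$(F-V)(s,z)\le\mathbb E[\gamma^\tau]\max_{j=i\pm1}\{2m_i+2m_j+\Gamma_j\}+2H^2\zeta.$$

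The martingale (10) starts at zero, so $\mathbb E|N_\tau|\le B\sqrt H$. When $\tau<\infty$, we have $|z_\tau-z|\ge\ell-2$ and $|V_C^\pi(s_\tau)-z|\le B$. Hence

$$\mathbb E\gamma^\tau\le\frac{B\sqrt H}{\ell-2-B}\le\frac1{997}.$$

Let $\zeta\to0$, take the supremum over $(s,z)$, and put $x=\max_{|j|\le n}\Gamma_j/M_j$. This gives

$$\Gamma_i/M_i\le(10+4x)/997\qquad(|i|<n).$$

Since $\Gamma_{\pm n}\le\Lambda=M_{\pm n}$, it follows that $x\le1$. Thus $\Gamma_i/M_i\le14/997<1/64$. ∎

### B. Proof of Theorem 1

The main step shows that every supersolution is almost as large as $W$ at the initial budget.

**Proposition 1.** *For every supersolution $V$ and every state $s$,*

$$W(s,\bar z)\le V(s,\bar z)+2\Lambda2^{-n}.$$

*Proof.* All trajectories in this proof follow $\pi^W$. Let $\tau_j$ be the hitting time of $G_j$, and define

$$q(i,j)=\sup_{(s,z)\in\mathcal S\times G_i}\mathbb E_{s,z}\,\gamma^{\tau_j}\le1.$$

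Gates cannot be skipped. The strong Markov property thus gives $q(0,j)\le q(0,i)\,q(i,j)$ for $0\le i\le j\le n$.

*Step 1: curvature slows the optimal policy.* We claim that

$$q(i,j+1)\,m_j\le M_i/16\qquad(0\le i<j<n).\tag{14}$$

Start at $(s,z)\in\mathcal S\times G_i$, and let $\lambda$ be its minimizer from Lemma 2. The process $\sum_{u<t}\gamma^ur_u+\gamma^t(L(s_t,\lambda)+\lambda z_t)$ is a supermartingale, and $\sum_{u<t}\gamma^ur_u+\gamma^tW(s_t,z_t)$ is a martingale. Their difference

$$Y_t=\gamma^t\big(D_\lambda+F-W\big)(s_t,z_t)$$

is a nonnegative supermartingale. Lemma 3, applied to $W$, gives $Y_0\le M_i/64$. Lemma 2(b) gives $Y_{\tau_{j+1}}\ge\gamma^{\tau_{j+1}}m_j/4$. Optional stopping proves (14).

*Step 2: some gate has little influence.* Let $\Gamma_i$ be as in Lemma 3 for the given $V$. We show that some $i\in\{0,\dots,n\}$ satisfies

$$q(0,i)\,\Gamma_i\le\Lambda2^{-n}.\tag{15}$$

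Call an index $i$ *good* if $q(0,i)\sqrt{M_i}\le2^{-i}\sqrt\Lambda$. The index $0$ is good. Let $i$ be the largest good index. If $i=n$, then (15) follows from $\Gamma_n\le M_n=\Lambda$.

Suppose that $i<n$. Since $i+1$ is not good, $M_{i+1}>M_i/4$. Let $j$ attain the maximum that defines $M_{i+1}$. If $j\le i$, then $M_i\ge4M_{i+1}$, which is impossible. Hence $j\ge i+1$ and $m_j=4^{j-i-1}M_{i+1}>0$. It follows that

$$M_i\le4^{i+2-j}m_j,\qquad M_j\le4^{j-i-1}M_{i+1}=m_j.$$

If $j<n$, then $M_{j+1}\le4m_j$, and (14) gives

$$q(0,j+1)\sqrt{M_{j+1}}\le q(0,i)\frac{M_i}{16m_j}\,2\sqrt{m_j}=\frac{q(0,i)\sqrt{M_i}}{8}\sqrt{\frac{M_i}{m_j}}\le2^{-(j+1)}\sqrt\Lambda.$$

This contradicts the maximality of $i$. Therefore $j=n$, and so $\sqrt{M_i}\le2^{i+2-n}\sqrt\Lambda$. Since $i$ is good, $q(0,i)M_i\le4\Lambda2^{-n}$. Lemma 3 now gives (15).

*Step 3: stop at two such gates.* Let $i^+\ge0$ be the index from Step 2. The mirror image of Steps 1 and 2, using the second case of Lemma 2(b), gives an index $i^-\le0$ that satisfies (15).

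Start at $(s,\bar z)$ and put $\tau=\min(\tau_{i^+},\tau_{i^-})$. Before $\tau$, the policy is greedy for $W$, and $V\ge\mathcal TV$. Since $W\le F$,

$$(W-V)(s,\bar z)\le\mathbb E\big[\gamma^\tau(W-V)(s_\tau,z_\tau)\big]\le q(0,i^+)\Gamma_{i^+}+q(0,i^-)\Gamma_{i^-}\le2\Lambda2^{-n}.\qquad∎$$

*Proof of Theorem 1.* For (a), take $\nu=\bar z$ in (1). Lemma 1 gives the probability bound and

$$\mathrm{CVaR}_\alpha(C_{\hat\pi})\le b-\eta+\Delta H\alpha_0^2/\alpha.$$

The right side is at most $b$ when $\alpha\ge\alpha_0$ and $\eta\ge\Delta H\alpha_0$.

For (b), let $V$ be the optimal value function of the budget MDP. This is a discounted Borel model with bounded rewards. By [22, Ch. 9], $V$ is universally measurable, satisfies the Bellman equation, and is approached uniformly by the values of policies. Thus $0\le V\le H$, $V=\mathcal TV$ for $z\ge H(d-\Delta/2)$, and $U^*=\int V(s,\bar z)\,\rho(ds)$.

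In particular, $V$ is a supersolution. By Proposition 1, every policy satisfies

$$J(\pi)+\mathbb E\psi(\bar z-C_\pi)\le U^*+2\Lambda2^{-n}.\tag{16}$$

Since $\psi$ is $K$-Lipschitz,

$$J(\pi)+\mathbb E\psi(b-C_\pi)\le U^*+2\Lambda2^{-n}+K\eta.\tag{17}$$

Now let $\mathrm{CVaR}_\alpha(C_\pi)\le b$. Put $u=\mathbb E(b-C_\pi)_+$ and $v=\mathbb E(C_\pi-b)_+$. The density proportional to $\mathbf 1\{C_\pi>b\}+\alpha\mathbf 1\{C_\pi\le b\}$ is admissible in (1), so $v\le\alpha u$. For $\alpha\le k/K$, it follows that

$$\mathbb E\psi(b-C_\pi)=ku-Kv\ge(k-\alpha K)u\ge\frac{k-\alpha K}{2}(u+v).\tag{18}$$

Finally, $\alpha_0\le\exp(-250000n^2)\le2^{-n}/8$. The margin $\eta=\Delta H\alpha_0$ is therefore admissible, and $K\eta\le\Lambda2^{-n}$. Combining (17) and (18) proves (6). The bound $U^*\le J^*_\alpha$ follows from (a) and $J(\hat\pi)\ge U(\pi)$. ∎

### C. Proofs of the Corollaries

*Proof of Corollary 1.* Choose $0<k<\lambda_{\min}$ and $K>\lambda_{\max}$ with $\alpha<k/K$. Let $\bar L(\lambda)=\int L(s,\lambda)\,\rho(ds)$. Uniform mixing gives $|\bar L(\lambda)-Hg(\lambda)|\le2t_{\rm mix}(1+\lambda)$ for $\lambda\ge0$. By the subgradient inequality,

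$$\frac{J_C(\pi_k)}H\ge\frac{\bar L(k)-\bar L(\lambda_{\min})}{H(\lambda_{\min}-k)}\longrightarrow\frac{g(k)-g(\lambda_{\min})}{\lambda_{\min}-k}>d.$$

The last inequality is strict because $k$ is not a multiplier. In the same way, $\limsup_H J_C(\pi_K)/H<d$. Hence Assumption 2 holds with a fixed $\Delta>0$ for all large $H$. Theorem 1 gives (7) and (8). ∎

*Proof of Corollary 2.* Choose $k$ and $K$ as above, close enough to the unique multiplier that $k/K\ge1/2$ and $K-k\le k\theta_1$.

Let $X=C_\pi$ satisfy $\mathbf S(X)\le b$, and put $w=b-\mathbb EX\ge0$. Then $\mathbb E|X-\mathbb EX|\le w/\theta_1$. Hence $\mathbb E(X-b)_+\le w/(2\theta_1)$ and $\mathbb E|X-b|\le(1+1/\theta_1)w$. Therefore

$$\mathbb E\psi(b-X)=kw-(K-k)\,\mathbb E(X-b)_+\ge\frac{kw}2\ge\frac{k\,\mathbb E|X-b|}{2(1+1/\theta_1)}.\tag{19}$$

Conversely, take $\pi$ with $U(\pi)\ge U^*-\Lambda2^{-n}$, and let $X=C_{\hat\pi}$. By (16) and Lemma 1,

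$$k\,\mathbb E|X-\bar z|=\mathbb E\psi(\bar z-X)+(k+K)\,\mathbb E(X-\bar z)_+\le3\Lambda2^{-n}+2K\Delta H\alpha_0^2.$$

Thus $\mathbb E|X-\bar z|\le e^{-\kappa_1\sqrt H}$ for some $\kappa_1>0$ and all large $H$, uniformly in $\eta$. Since $|X-\bar z|\le H$,

$$\mathbf S(X)\le\bar z+(1+2\theta_2)\|X-\bar z\|_p\le\bar z+(1+2\theta_2)He^{-\kappa_1\sqrt H/p}.$$

Take $\eta$ equal to the last term, so that $\mathbf S(X)\le b$. For large $H$, this margin lies in $[\Delta H\alpha_0,\Delta H/8]$, so shielded policies are also feasible at level $1/2$. By (17)–(19), both $J^*_{\mathbf S}$ and $J^*_{1/2}$ lie in

$$[\,U^*-\Lambda2^{-n},\ U^*+2\Lambda2^{-n}+K\eta\,].$$

This proves the first claim. The second follows from (17) and (19). ∎

*Proof of Corollary 3.* Feasibility is Theorem 1(a). Apply Hoeffding's inequality to each subset of $\mathcal S$ and each pair $(s,a)$. With probability at least $1-\delta$, all empirical transition laws are within total variation distance

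$$\beta=\sqrt{\ln\big(2^{|\mathcal S|}|\mathcal S||\mathcal A|/\delta\big)/(2N)}$$

of the true ones. Under any policy, the two budget MDPs can then be coupled so that their rewards at time $t$ differ with probability at most $(t+1)\beta$. Their values differ by at most $H^2\beta$. Hence $J(\hat\pi)\ge U(\pi)\ge U^*-2H^2\beta$, and Theorem 1 completes the proof. ∎

### D. Proof of Theorem 2

**(a)** There is one state. An action $a\in[1/4,3/4]$ has reward $f(a)=a-a^2/2$ and cost $a\pm1/4$, with a fair random sign. Let $d=1/2$. The unique multiplier is $1/2$, and Jensen's inequality gives $J_1^*=Hf(1/2)$. Assumptions 1 and 2 hold with $B=1$, $k=3/8$, $K=5/8$, and $\Delta=1/8$.

Put $Q(z)=Hf(z/H)-1/(32\gamma)$. With $x=z/H$, the next budget satisfies $z'/H=x+(x-c)/(H-1)$. Expanding the quadratic $f$ gives

$$\mathbb E[r+\gamma Q(z')\mid a]=Q(z)-\frac{(a-x)^2}{2\gamma}.\tag{20}$$

Since $Q\ge0$ on $Z$, it is a supersolution. Proposition 1 with $\eta=0$, together with (18), gives for large $H$

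$$J^*_{1/2}\le Q(b)+4H\,2^{-\lfloor\sqrt H/32000\rfloor}.\tag{21}$$

We now construct a better policy at a milder level. Set

$$\delta=10^{-6},\qquad \alpha=\frac1{1+\delta/2},\qquad h=\frac1{4(H-1)},\qquad N=\lceil\delta/h\rceil.$$

Start with budget $z_0=b-\eta'$, where $\eta'$ is chosen below. Play $a_t=x_t:=z_t/H$, so that $x_t$ is a simple random walk with step $h$. Let $\tau$ be the first time that $x_t-x_0$ equals $-Nh$ or $2Nh$. From time $\tau$ on, play $x_0$.

Let $u_-$ and $u_+$ be the expectations of $\gamma^\tau$ restricted to the lower and the upper exit. With $\cosh\omega=1/\gamma$ and $\omega>0$, the gambler's ruin recursion gives

$$u_-=\frac{\sinh2N\omega}{\sinh3N\omega},\qquad u_+=\frac{\sinh N\omega}{\sinh3N\omega},\qquad N\omega\sim4\sqrt2\,\delta\sqrt H.$$

These quantities do not depend on $\eta'$. For large $H$, we have $u_-\ge e^{-6\delta\sqrt H}$, and $u_+=o(u_-)$.

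The cost return after $\tau$ has mean $Hx_0$ and standard deviation at most $\sqrt H$. Hence $\mathbb E(C-z_0)_+\le\alpha\eta'$ if we choose

$$\eta'=\big[u_-(HNh+\sqrt H)+u_+H\big]/\alpha.$$

This margin tends to zero, so all actions are admissible for large $H$. By (1), the policy is feasible at level $\alpha$.

By (20), its return is $Q(z_0)+\mathbb E\gamma^\tau[Hf(x_0)-Q(z_\tau)]$. The bracket is at least $HNh(1+\delta)/2$ at the lower exit and at least $-H$ at the upper exit. Also, $Q(b)-Q(z_0)=\eta'/2+\eta'^2/(2H)$. Therefore

$$J^*_\alpha-Q(b)\ge u_-HNh\Big(\frac{1+\delta}2-\frac1{2\alpha}-o(1)\Big)=u_-HNh\Big(\frac\delta4-o(1)\Big).\tag{22}$$

Since $6\delta<(\ln2)/32000$, the gain in (22) dominates the error in (21). Thus $J^*_\alpha-J^*_{1/2}\ge e^{-\sqrt H}$ for large $H$.

Finally, (21), (22), and Corollary 1 show that the optimal value is $Q(b)+o(1)$ at every fixed level below $1$. Its gap to $J_1^*$ therefore tends to $1/32$.

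**(b)** In the same MDP, take $d=0.3$, whose multiplier is $0.7$. With probability $2^{-\lceil H\rceil}$, the first $\lceil H\rceil$ signs are positive. On this event, every policy has $C_\pi\ge(1-e^{-1})H/2>0.3H$. Hence $\mathrm{CVaR}_\alpha(C_\pi)>b$ for $\alpha\le2^{-\lceil H\rceil}$.

**(c)** Choose $p\in(0,\alpha)$ with $K(\alpha-p)>k(1-p)$. The initial state pays no reward, has cost $c_0\sim\mathrm{Bernoulli}(p)$, and leads to an absorbing state. There, an action $a\in[0,1]$ has cost $a$ and reward $1/2+\psi(a-1/2)$. The multipliers of $d=1/2$ form the interval $[k,K]$.

Put $X=C_\pi-b$. Let $\xi=K$ if $c_0=1$ and $\xi=k$ otherwise. Since $\sum_{t\ge1}\gamma^t(a_t-1/2)=X+1/2-c_0$ and $\psi(x)\le\xi x$,

$$J(\pi)\le J_0+\mathbb E[\xi X],\qquad J_0:=\frac{H-1}2+\mathbb E\big[\xi(\tfrac12-c_0)\big].$$

At level $k/K$, the density $\xi/\mathbb E\xi$ is admissible in (1). Hence $J^*_{k/K}\le J_0$.

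Now observe $c_0$ and play the constant action that gives $X=(\alpha-p)/2$ if $c_0=1$, and $X=-p/2$ otherwise. This action lies in $[0,1/2]$ in the first case and in $[1/2,1]$ in the second, so the return bound holds with equality. Moreover, $\mathrm{CVaR}_\alpha(X)=0$. Thus

$$J^*_\alpha-J^*_{k/K}\ge\frac p2\big[K(\alpha-p)-k(1-p)\big]>0.$$

**(d)** The initial state has zero reward and cost, and leads to two absorbing states with equal probability. In the first, an action $a\in[0,1]$ has reward $a$ and cost $a$. In the second, both are zero. Let $d=1/4$.

Since $\mathbb P(C_\pi>0)\le1/2$, we have $\mathrm{CVaR}_\alpha(C_\pi)=\mathbb EC_\pi/\alpha=J(\pi)/\alpha$ for $\alpha\ge1/2$. Every return in $[0,(H-1)/2]$ is attainable, so $J^*_\alpha=\alpha H/4$. ∎
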